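# Alternating Minimization for Two Mixed Regressions: Global Landscape and Convergence without a Warm Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating minimization is the standard heuristic for mixed linear regression. Its known guarantees either require a warm start or constrain the two regressors to be negatives of each other. We remove both restrictions for two components with Gaussian covariates, arbitrary regressors and unknown mixing weights. We first classify the stationary points of the population loss: either both fitted regressors lie on the line through the true ones, or they form a mirror-symmetric strict saddle. There is no spurious local minimum if the weights are equal, or if the relative noise level is at most half the smaller weight. The latter condition is sharp up to a constant factor. Under either condition, alternating minimization from a random start, with $O(d)$ fresh samples per step, reaches a neighborhood of the global minimizer in $O(\log d)$ steps. Without noise, it recovers both regressors exactly.

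## 1 Introduction

In mixed linear regression, each response comes from one of several unknown linear models, and the learner is not told which. A natural procedure assigns every sample to the regressor that fits it best, refits each regressor by least squares, and repeats. This is *alternating minimization* (AM), also called hard EM. The nonconvex objective that it decreases goes back to clusterwise regression (Späth, 1979).

Even for two components, existing guarantees rely on one of three devices:

1. a warm start, usually from a spectral method (Yi et al., 2014; Ghosh and Ramchandran, 2020);
2. a symmetric model, in which the true and fitted pairs both have the form $(v,-v)$ (Balakrishnan et al., 2017; Kwon et al., 2019; Chandrasekher et al., 2023);
3. a different algorithm (Chen et al., 2014; Zilber and Nadler, 2023).

Subtracting the ordinary least-squares fit symmetrizes the model only when the weights are equal. To our knowledge, it has remained open whether plain AM learns a general two-component mixture from a random start, even in the noiseless setting of Yi et al. (2014).

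### 1.1 Our contributions

We answer this question affirmatively. The model is
$$
y=\langle v_J,x\rangle+\sigma\xi,\qquad x\sim\mathcal N(0,I_d),\quad \xi\sim\mathcal N(0,1),\quad \mathbb P(J=j)=p_j>0\quad(j=1,2),\tag{1}
$$
where $x,\xi,J$ are independent and $v_1\ne v_2$.

Our approach comes from the study of two ReLU neurons by Li, Li, Wu and Wang (2026). They write the loss with the arc-cosine kernel and separate a bisector direction from a splitting direction. Projecting the stationarity equations off the teacher plane forces a proportionality, and scalar inequalities then leave only in-plane and mirror-symmetric solutions. They do not consider mixtures. The connection is the identity
$$
\min\{(A-B)^2,(A+B)^2\}=A^2+B^2-2|A||B|.\tag{2}
$$
It turns the AM objective into an arc-cosine kernel between the *split* of the fitted regressors and the residual of their *midpoint*.

- **Landscape analysis.** Section 3 classifies the stationary points for all weights and noise levels. With noise, the local minima are exactly those of scalar 2-means for a mixture of two Student $t_3$ laws. Without noise, the truth is the only local minimum.
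- **Dynamics without a warm start.** Section 4 proves finite-sample convergence from every start that gives each regressor a constant fraction of the data. This includes Gaussian initialization at any scale. The algorithm needs neither the weights nor the noise level.

### 1.2 Further related work

**Symmetric mixtures.** Kwon et al. (2019) prove global convergence of soft EM for a single fitted vector, and show that its fixed points are parallel or orthogonal to the truth. Luo and Hashemi (2024) allow unknown weights in the same parametrization. The closest result for AM is that of Chandrasekher et al. (2023), who treat the symmetric model from a random start with fresh samples. In these works the midpoint is fixed at its correct value. Here it moves, and the fitted and true lines can be skew.

**State evolution and saddle escape.** Following Chandrasekher et al. (2023), we track a low-dimensional state with a correction of order $d/n$. We derive the correction from a classical Wishart identity. Our escape argument adapts the observation of Jin et al. (2017) that the set of points that linger near a saddle is thin.

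## 2 Preliminary

**Notation.** Throughout, $d\ge2$, $\alpha=2/\pi$ and $p=\min\{p_1,p_2\}$. The Euclidean norm is $|\cdot|$.

### 2.1 Problem setup

After rescaling $y$, we assume that $e=v_1-v_2$ is a unit vector. Thus $\sigma$ is the noise level relative to the separation. The *true line* is the line through $v_1$ and $v_2$. For $w=(w_1,w_2)$, the population loss is
$$
L(w)=\mathbb E\min_{i=1,2}\,(y-\langle w_i,x\rangle)^2 .
$$
The best single regressor is $\bar v=p_1v_1+p_2v_2$, with loss $\bar L=p_1p_2+\sigma^2$.

Define the cell $\mathcal C_1=\{(x,y):|y-\langle w_1,x\rangle|\le|y-\langle w_2,x\rangle|\}$, let $\mathcal C_2$ be its complement, and put $P_i(w)=\mathbb P(\mathcal C_i)$. One *AM step* draws $n$ fresh samples and replaces each $w_i$ by a least-squares fit to the samples in $\mathcal C_i$.

### 2.2 Midpoint and splitting coordinates

Write $w_{1,2}=m\pm\delta$ and $\delta=ru$, with $r\ge0$ and $|u|=1$. For $r>0$, the cell $\mathcal C_1=\{\langle u,x\rangle(y-\langle m,x\rangle)\ge0\}$ does not depend on $r$. For $j=1,2$, define
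$$
a_j=v_j-m,\qquad s_j=\langle a_j,u\rangle,\qquad b_j=a_j-s_ju,
$$
$$
h_j=\sqrt{|b_j|^2+\sigma^2},\qquad \rho_j=\sqrt{|a_j|^2+\sigma^2},\qquad \bar\rho=p_1\rho_1+p_2\rho_2 .
$$
Choose $\varphi_j\in[-\pi/2,\pi/2]$ with $(s_j,h_j)=\rho_j(\sin\varphi_j,\cos\varphi_j)$. On the open set $\Omega=\{r>0,\ \rho_1>0,\ \rho_2>0\}$, put
$$
\nu=\alpha r,\qquad \omega_j=1-\nu h_j/\rho_j^2 .
$$

**Lemma 1 (Closed form).** *We have*
$$
L=\sum_jp_j\rho_j^2+r^2-2\alpha r\sum_jp_j(h_j+s_j\varphi_j).\tag{3}
$$
*The loss is $C^1$ on $\Omega$, and analytic where $r,h_1,h_2>0$. Its gradient is*
$$
\tfrac12\nabla_\delta L=\delta-\alpha\sum_jp_j(h_ju+\varphi_ja_j),\qquad
-\tfrac12\nabla_mL=\sum_jp_j(\omega_ja_j-\nu\varphi_ju).\tag{4}
$$
*For every $\varepsilon>0$, the set $\{L\le\bar L-\varepsilon\}$ is a compact subset of $\Omega$. No point outside $\Omega$ is a local minimizer.*

Appendix A proves this lemma and the next.

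## 3 Landscape analysis

### 3.1 Warm-up: regressors on the true line

Let $Z$ be independent of $J$, with density $\alpha(1+z^2)^{-2}$. This is the $t_3$ law scaled to unit variance. Set
$$
Y=\mathbf 1\{J=1\}+\sigma Z,\qquad R(t)=\mathbb E|Y-t|,\qquad \Lambda(t)=\mathbb E(Y-t)^2-R(t)^2 .
$$

**Lemma 2 (Scalar reduction).** *If $w_{1,2}=v_2+(t\pm r)e$ with $r>0$, then*
$$
L(w)=\mathbb E\min_{\pm}\,(Y-t\mp r)^2=\Lambda(t)+(r-R(t))^2 .
$$

For $\sigma=0$, the function $\Lambda$ equals $p_1p_2(1-2t)^2$ on $[0,1]$ and $\bar L$ elsewhere. On the flat parts, one regressor equals $\bar v$ and the other receives no data.

### 3.2 Landscape of the full loss

To describe the remaining stationary points, define $G(m)=\sum_jp_j\rho_j^2-\alpha^2\bar\rho^2$.

**Theorem 3 (Classification).** *For all weights and all $\sigma\ge0$, the stationary points of $L$ in $\Omega$ are, up to exchanging $w_1$ and $w_2$, exactly the following.*

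1. ***In-line points:*** *$w_{1,2}=v_2+(t\pm R(t))e$ with $\Lambda'(t)=0$.*
2. ***Mirror saddles:*** *$w_{1,2}=m_s\pm r_su$ for any unit vector $u\perp e$. Here $m_s$ is the unique minimizer of $G$ and $r_s=\alpha\bar\rho(m_s)$. The Hessian is negative in the direction $(e,-e)$.*

*If $\sigma=0$, the only local minimizers of $L$ are $(v_1,v_2)$ and $(v_2,v_1)$. If $\sigma>0$, they are the in-line points for which $t$ locally minimizes $\Lambda$, and $\nabla^2L\succ0$ there whenever $\Lambda''(t)>0$.*

The existence of spurious minima is therefore a question about one function of one variable.

**Theorem 4 (Absence and onset of spurious minima).**

*(a) Suppose that $\sigma\le p/2$ or $p=1/2$. Then $L$ has a unique local minimizer up to exchange. The other stationary points in $\{L<\bar L\}$ are the mirror saddles. If $\sigma>0$, the Hessian at the minimizer is positive definite.*

*(b) There is an absolute constant $A$ such that, for all small $p$ and $\sigma=Ap$, the loss has a strict local minimizer with $L\ge p/2$, although $\min L\le A^2p^2$.*

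Appendix B proves both theorems. The classification has three steps.

#### Step 1: exclude oblique configurations

The components of (4) orthogonal to $u$ give two linear relations between $b_1$ and $b_2$. Unless both vectors vanish, these relations are proportional. A sharp trigonometric inequality then rules out every nonsymmetric solution.

**Lemma 5 (Dichotomy).** *At a stationary point in $\Omega$, either both regressors lie on the true line, or $s_1=s_2=0$.*

#### Step 2: solve the mirror-symmetric case

**Lemma 6.** *The function $G$ has a unique minimizer $m_s$, which lies strictly between $v_1$ and $v_2$. The stationary points with $s_1=s_2=0$ are exactly the mirror saddles. They have negative curvature along $(e,-e)$, and their common loss is $L_s=G(m_s)<\bar L$.*

#### Step 3: solve the in-line case

**Lemma 7.** *Let $\sigma>0$. At every in-line stationary point, $s_1s_2<0$ and $\rho_1,\rho_2>r$. The Hessian is positive definite on perturbations orthogonal to the true line.*

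## 4 Training dynamics

**Theorem 8 (Convergence without a warm start).** *Fix $P_0>0$ and $(p_1,\sigma)$ with $\sigma\le p/2$ or $p=1/2$. There are $\kappa_0,C_0>0$, depending only on these three numbers, with the following property. For every $\kappa\in(0,\kappa_0]$ and $\beta>0$ there are $C_1,d_0$ such that the statement below holds for all $d\ge d_0$.*

*Run AM with $n=\lceil d/\kappa\rceil$ from any $w^0$ satisfying $\min_iP_i(w^0)\ge P_0$, and let $k=\lceil C_1\log d\rceil$. With probability at least $1-\beta$:*

- *if $\sigma=0$, then $\{w_1^k,w_2^k\}=\{v_1,v_2\}$;*
- *if $\sigma>0$, then $w^k$ is within $C_0\sqrt{d/n}$ of a global minimizer of $L$.*

**Remark (Random initialization).** Let $w_1^0,w_2^0$ be independent $\mathcal N(0,\tau^2I_d)$ vectors, for any $\tau>0$. Then $u$ is uniform and independent of $m$, so $\mathbb E\sin^2\varphi_j\le1/d$. Hence $P_1=\frac12+\frac1\pi\sum_jp_j\varphi_j$ tends to $\frac12$ in probability. The theorem applies with $P_0=1/4$, and its constants depend neither on $\tau$ nor on $|v_1|,|v_2|$.

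The lemmas below and the theorem are proved in Appendix C. From now on, $c,C$ denote positive constants depending only on $(p_1,\sigma,P_0)$, and $d$ is large given $\kappa$. Replacing $y$ by $y-\langle v_2,x\rangle$ translates the iterates whenever the designs have full rank. We may therefore take $v_2=0$ and $v_1=e$.

### 4.1 One step of the algorithm

Define
$$
\Sigma_i=\mathbb E[xx^\top\mathbf 1_{\mathcal C_i}],\qquad T_i(w)=\Sigma_i^{-1}\mathbb E[xy\mathbf 1_{\mathcal C_i}],
$$
$$
\ell_i=\mathbb E[(y-\langle T_i,x\rangle)^2\mathbf 1_{\mathcal C_i}],\qquad q_i=\frac{\kappa\ell_i}{P_i(P_i-\kappa)} .
$$
The map $T=(T_1,T_2)$ is the population AM step.

Let $S$ be a three-dimensional subspace containing $e,w_1,w_2$. Let $\mathcal D$ consist of the responses and the $S$-components of the covariates in one batch. These data determine the assignment. Write $X_i$ for the matrix whose rows are the $S$-components assigned to $w_i$, and $\theta_i\in S$ for the least-squares fit that uses only $X_i$.

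**Lemma 9 (Law of one step).** *Suppose that $\min_iP_i(w)\ge P_0$ and $\kappa\le P_0/2$. When both cells receive more than $d$ samples, the next iterate is*
$$
w_i^+=\theta_i+\zeta_i+\gamma_i,\qquad \zeta_i\in S,\quad\gamma_i\perp S .
$$
*Given $(\mathcal D,\gamma_1,\gamma_2)$, the vectors $\zeta_i$ are independent with laws $\mathcal N(0,|\gamma_i|^2(X_i^\top X_i)^{-1})$. For $1\le B\le d^{1/4}$, with probability at least $1-C/B^2$, both cells receive more than $d$ samples and, for $i=1,2$,*
$$
|\theta_i-T_i|+|\zeta_i|+\big||\gamma_i|^2-q_i\big|+|\langle\gamma_1,\gamma_2\rangle|+\Big\|\tfrac1nX_i^\top X_i-\Sigma_i|_S\Big\|\le\frac B{\sqrt d}.\tag{5}
$$

Call a step *good* if this event occurs with $B=d^{1/4}$. A step is good with probability $1-O(d^{-1/2})$, and then $|w^+-T(w)|\le C\sqrt\kappa$.

By rotation invariance, $L$, $|\nabla L|$, $P_i$ and $\ell_i$ depend only on the *state*
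$$
z(w)=\big(\langle w_1,e\rangle,\ \langle w_2,e\rangle,\ |w_1|^2,\ |w_2|^2,\ \langle w_1,w_2\rangle\big)\in\mathbb R^5 .
$$
Every state occurs already in dimension three, so compactness arguments give constants independent of $d$. All mirror saddles have the same state $z_s$.

### 4.2 Phase 1: descent below the single-regressor loss

**Lemma 10.** *There is $\varepsilon>0$ with $L_s<\bar L-\varepsilon$ such that, for $\mathcal K=\{L\le\bar L-\varepsilon\}$ and all small $\kappa$, the following hold.*

*(a) If the first step is good, then $w^1$ induces the same cells as some point of $\mathcal K$.*

*(b) On $\mathcal K$ we have $\min_iP_i\ge c$, and every good step from $w\in\mathcal K$ satisfies*
$$
L(w^+)\le L(w)-\tfrac14|\nabla L(w)|^2+C\sqrt\kappa .\tag{6}
$$

### 4.3 Phase 2: escape from the mirror saddle

The population map preserves mirror symmetry, so it can remain trapped at a saddle. With finite samples, the Gaussian term $\zeta$ breaks the symmetry.

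**Lemma 11 (Logarithmic escape).** *There are neighborhoods $U'\subset U$ of $z_s$ such that, for each small $\kappa$, there is $c_\kappa>0$ with the following property. From any $w$ with $z(w)\in U'$, the state leaves $U$ within $C\log d$ steps with probability at least $c_\kappa$.*

### 4.4 Phase 3: local convergence

**Lemma 12.** *Under the hypotheses of Theorem 8, there is $\Delta_0>0$ such that the following holds for all small $\kappa$. If $L(w)\le\min L+\Delta_0$ and $k\ge C\log d$, then the $k$-th iterate from $w$ satisfies the conclusion of Theorem 8 with probability $1-O(k/\sqrt d)$.*

## 5 Conclusion

For two mixed regressions, a free midpoint and unequal weights create no oblique stationary points. When the noise is small or the weights are equal, the only stationary obstacle below the single-regressor loss is one orbit of strict saddles. AM leaves it in logarithmic time.

The dynamical result has three limitations. It uses fresh samples at each step. Its constants come from compactness, so their dependence on $p$ is not explicit. With noise, its target is the minimizer of $L$, which carries the usual bias of hard assignment. Sample reuse, soft EM with a free midpoint, and three or more components are natural next questions.

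## A Technical lemmas

### A.1 Proof of Lemma 1

Let $a,b$ be nonzero vectors with correlation $\sin\varphi$, where $|\varphi|\le\pi/2$. The arc-cosine formula (Cho and Saul, 2009) gives
$$
\mathbb E|\langle a,x\rangle||\langle b,x\rangle|=\alpha|a||b|(\cos\varphi+\varphi\sin\varphi).
$$
The gradient in $b$ is $\alpha(|a|\cos\varphi\,b/|b|+\varphi a)$, which is continuous, and symmetrically for $a$.

Apply (2) with $A=y-\langle m,x\rangle$ and $B=\langle\delta,x\rangle$. Given $J=j$, use the formula in $\mathbb R^{d+1}$ for $(a_j,\sigma)$ and $(\delta,0)$. This yields (3), (4) and the stated regularity. Since $\cos\varphi+\varphi\sin\varphi$ increases from $1$ to $\pi/2$ on $[0,\pi/2]$, we also have
$$
\rho_j\le h_j+s_j\varphi_j\le\rho_j/\alpha .\tag{7}
$$

If $r=0$, then $L\ge\bar L$ by the definition of $\bar L$. If $\rho_1=0$, then $\sigma=0$ and $\rho_2=1$, so $L\ge p_2+r^2-2p_2r\ge p_1p_2=\bar L$. The case $\rho_2=0$ is the same. Hence $\{L<\bar L\}\subset\Omega$.

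If $|w_i|\to\infty$ with a convergent direction, the $i$-th squared residual tends to infinity almost surely. By Fatou's lemma, $\liminf L\ge\bar L$ as $|w|\to\infty$. This proves compactness.

At $r=0$, increasing $r$ to $\epsilon$ changes $L$ by at most $\epsilon^2-2\alpha\epsilon\bar\rho$, which is negative for small $\epsilon$. At $r>0$ and $\rho_1=0$, move $m$ by $\pm\epsilon e$. The first component's contribution changes by at most $p_1(\epsilon^2-2\alpha r\epsilon)$. The second is differentiable in $m$, so for one of the two signs it increases by at most $o(\epsilon)$. The case $\rho_2=0$ is symmetric, so no point outside $\Omega$ is a local minimizer. ∎

### A.2 Proof of Lemma 2

Here $s_1=1-t$, $s_2=-t$ and $h_j=\sigma$. For $\sigma>0$, let $\psi(s)=\alpha(\sigma+s\arctan(s/\sigma))$. Then
$$
\psi''(s)=\frac{2\alpha\sigma^3}{(s^2+\sigma^2)^2}\tag{8}
$$
is twice the density of $\sigma Z$, and $\psi(s)-|s|\to0$ as $|s|\to\infty$. The function $\mathbb E|s+\sigma Z|$ has both properties, so it equals $\psi$. Thus $\alpha\sum_jp_j(h_j+s_j\varphi_j)=R(t)$, and this is immediate for $\sigma=0$.

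Since $\mathbb EZ=0$ and $\mathbb EZ^2=1$, we also have $\sum_jp_j\rho_j^2=\mathbb E(Y-t)^2$. Now apply (3) and (2). ∎

### A.3 Scalar inequalities

On $[-\pi/2,\pi/2]$, define
$$
g(\varphi)=\varphi+\sin\varphi\cos\varphi,\qquad f(\varphi)=\frac{\sin\varphi}{g(\varphi)},\qquad f(0)=\tfrac12 .
$$

**Lemma 13.** *We have $\alpha^2(\cos\varphi+\varphi\sin\varphi)\le f(\varphi)\le\alpha$, with strict inequalities for $|\varphi|<\pi/2$. Both $|g|$ and $f/\cos$ are strictly increasing in $|\varphi|$.*

*Proof.* By symmetry, take $0<\varphi<\pi/2$. Let
$$
F(\varphi)=\frac{\cos\varphi+\varphi\sin\varphi}{f(\varphi)}=\varphi\cot\varphi+\cos^2\varphi+\varphi^2+\varphi\sin\varphi\cos\varphi .
$$
Then $F'=\cot^2\varphi\,(\sin\varphi\cos\varphi-\varphi\cos2\varphi)$. The bracket vanishes at $0$ and has derivative $2\varphi\sin2\varphi>0$. Hence $F<F(\pi/2)=\alpha^{-2}$, which is the first inequality.

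The function $1/f=\varphi/\sin\varphi+\cos\varphi$ has derivative $\cos\varphi\,(\sin\varphi\cos\varphi-\varphi)/\sin^2\varphi<0$ and equals $1/\alpha$ at $\pi/2$. This gives the second inequality. Finally, $g'=2\cos^2\varphi>0$, and $\cos\varphi/f=\varphi\cot\varphi+\cos^2\varphi$ is decreasing. ∎

## B Landscape of the loss

### B.1 Stationary equations

Put $g_j=g(\varphi_j)$ and $\nu_j=\rho_jf(\varphi_j)>0$. Let $\lambda_j=\varphi_j/g_j\in[\frac12,1]$, with $\lambda_j=\frac12$ when $\varphi_j=0$. These definitions give
$$
s_j=g_j\nu_j,\qquad \omega_j=1-(1-\lambda_j)\,\nu/\nu_j .\tag{9}
$$
Since $\omega_js_j-\nu\varphi_j=s_j-\nu g_j$, the components of (4) along $u$ vanish exactly when
$$
r=\alpha\sum_jp_j(h_j+s_j\varphi_j),\qquad \sum_jp_jg_j(\nu_j-\nu)=0 .\tag{10}
$$
The components orthogonal to $u$ vanish exactly when
$$
\sum_jp_j\varphi_jb_j=0,\qquad\sum_jp_j\omega_jb_j=0 .\tag{11}
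$$
Multiply the first equation of (10) by $\alpha$ and apply Lemma 13. At any stationary point with some $h_j>0$, this gives
$$
\sum_jp_j(\nu_j-\nu)>0 .\tag{12}
$$

### B.2 Proof of Lemma 5

If $b_1=b_2=0$, then $v_1$ and $v_2$ lie on the line through $w_1$ and $w_2$, so the point is in-line.

Otherwise (12) holds, and the linear relations between $b_1$ and $b_2$ form a space of dimension at most one. Suppose that $(\varphi_1,\varphi_2)\ne0$. By (11), there is $\tau\in\mathbb R$ with $\omega_j=\tau\varphi_j=\tau\lambda_jg_j$ for both $j$. Substituting into (9) gives
$$
\lambda_j(\tau g_j-1)=(1-\lambda_j)(1-\nu/\nu_j).
$$
Therefore $(\tau g_j-1)(\nu_j-\nu)\ge0$ for each $j$. Summing with weights $p_j$, and using (10) and (12), we obtain
$$
0\le\sum_jp_j(\tau g_j-1)(\nu_j-\nu)=-\sum_jp_j(\nu_j-\nu)<0 .
$$
This contradiction shows that $\varphi_1=\varphi_2=0$, that is, $s_1=s_2=0$. ∎

### B.3 Proof of Lemma 6

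If $s_1=s_2=0$, then $u\perp e$ and $h_j=\rho_j$. Stationarity reduces to $r=\alpha\bar\rho$ and
$$
\sum_jp_j\omega_ja_j=0,\qquad\text{where }\omega_j=1-\nu/\rho_j,\quad\nu=\alpha^2\bar\rho .\tag{13}
$$
This is the equation $\nabla G(m)=0$.

Let $m$ solve (13), and suppose without loss of generality that $\rho_2\ge\rho_1$. Then $a_2\ne0$ and $\omega_2>0$. If $\omega_1\le0$, taking norms in (13) gives
$$
p_2(\rho_2-\nu)\frac{|a_2|}{\rho_2}=p_1(\nu-\rho_1)\frac{|a_1|}{\rho_1}.
$$
Since $|a_2|/\rho_2\ge|a_1|/\rho_1$, this forces $\bar\rho\le\nu$, which is false. Thus $\omega_1,\omega_2>0$, and $m$ lies strictly between $v_1$ and $v_2$.

For any other midpoint $m'$, with corresponding values $\rho_j'$, the Cauchy–Schwarz inequality gives $(\sum_jp_j\rho_j')^2\le\bar\rho\sum_jp_j\rho_j'^2/\rho_j$. Hence
$$
G(m')\ge\sum_jp_j\omega_j\big(|v_j-m'|^2+\sigma^2\big),
$$
with equality at $m'=m$. The right side is a strictly convex quadratic, minimized at $m$ by (13). So $m$ is the unique minimizer of $G$.

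For existence, note that $G\ge(1-\alpha^2)\sum_jp_j\rho_j^2$ is coercive and that $\min G\le G(\bar v)<\bar L$. If $\rho_1=0$, then $G=p_2-\alpha^2p_2^2>\bar L$, and similarly if $\rho_2=0$. Thus $G$ is differentiable at its minimizer, which solves (13).

Finally, keep $m=m_s$ and $r=r_s$ fixed and replace $u$ by $u\cos\epsilon+e\sin\epsilon$. Each $\rho_j$ is unchanged, and $\sin\varphi_j=\langle a_j,e\rangle\sin\epsilon/\rho_j$. By (3),
$$
L=L_s-\alpha r_s\epsilon^2\sum_jp_j\frac{\langle a_j,e\rangle^2}{\rho_j}+O(\epsilon^4).
$$
The point is stationary, so the Hessian is negative along the tangent direction $(e,-e)$. ∎

### B.4 Proof of Lemma 7

Here $h_j=\sigma$, so $\nu_j=\sigma f(\varphi_j)/\cos\varphi_j$. By Lemma 13, the pairs $(|g_1|,|g_2|)$ and $(\nu_1,\nu_2)$ are ordered in the same way. The $g_j$ are not both zero, since $|s_1-s_2|=1$. Chebyshev's sum inequality and (12) give
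$$
\sum_jp_j|g_j|(\nu_j-\nu)\ge\Big(\sum_jp_j|g_j|\Big)\sum_jp_j(\nu_j-\nu)>0 .
$$
If $s_1s_2\ge0$, this contradicts (10). Hence $s_1s_2<0$, and (10) gives
$$
p_1|g_1|(\nu_1-\nu)=p_2|g_2|(\nu_2-\nu)>0 .\tag{14}
$$
In particular $\alpha\rho_j\ge\nu_j>\nu=\alpha r$.

Now perturb $(\delta,m)$ by $(\delta',-m')$, where $\delta',m'\perp e$. The scalars $r,h_j,\varphi_j,\omega_j$ change only at second order. Differentiating (4) shows that half the Hessian form is
$$
\Big(1-\frac{\alpha\sigma}r\Big)|\delta'|^2-2\alpha\sum_jp_j\varphi_j\langle\delta',m'\rangle+\sum_jp_j\omega_j|m'|^2 .
$$
By (10), $1-\alpha\sigma/r=(\alpha/r)\sum_jp_js_j\varphi_j$. By (9), $\omega_j=1-\nu/\nu_j+\nu\varphi_j/s_j$. The form therefore equals
$$
\sum_jp_j\Big[\Big(1-\frac\nu{\nu_j}\Big)|m'|^2+\frac{\alpha\varphi_j}{rs_j}\,|s_j\delta'-rm'|^2\Big].
$$
This is positive definite because $\nu_j>\nu$ and $\varphi_j/s_j>0$. ∎

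### B.5 Proof of Theorem 3

At in-line configurations, (11) holds automatically. The list of stationary points thus follows from Lemmas 2, 5 and 6. By Lemmas 1 and 6, every local minimizer is in-line.

Let $\sigma=0$. The critical point $t=1/2$ gives $(v_1,v_2)$. At any other in-line stationary point, one regressor equals $\bar v$ and $L=\bar L$. Move the other regressor off the true line by an arbitrarily small amount. The two residual vectors for the first component become linearly independent. The moved regressor then has a strictly smaller residual with positive probability, so $L<\bar L$. These points are not local minimizers.

Let $\sigma>0$. The loss is even in the component of $w$ orthogonal to the true line. The gradient in that component therefore vanishes at all in-line configurations, and the Hessian there is block diagonal. By Lemma 7, near an in-line stationary point, projecting both regressors onto the line does not increase $L$. The remaining claims follow from Lemma 2. ∎

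### B.6 Proof of Theorem 4

**(a)** The case $\sigma=0$ follows from Theorem 3 and the explicit form of $\Lambda$. Let $\sigma>0$. A global minimizer exists by Lemma 1. It suffices to prove that $\Lambda''>0$ at every critical point of $\Lambda$, since there can then be only one. By (8), at a critical point we have $R=r$ and
$$
\tfrac12\Lambda''=1-(R')^2-RR'',\qquad R'=-\alpha\sum_jp_jg_j,\qquad R''=2\alpha\sigma^3\sum_jp_j\rho_j^{-4}.
$$

*Suppose that $p=1/2$.* The function $|g(\varphi)|\,(\sigma f(\varphi)/\cos\varphi-\nu)$ is strictly increasing in $|\varphi|$ where it is positive. So (14) forces $|\varphi_1|=|\varphi_2|=\varphi$, and $R'=0$. Using $\varphi\cos\varphi\le\sin\varphi$, we get
$$
RR''=2\alpha^2\cos^3\varphi\,(\cos\varphi+\varphi\sin\varphi)\le2\alpha^2=8/\pi^2<1 .
$$

*Suppose that $\sigma\le p/2$.* Let $s=\min_j|s_j|$. By Lemma 7, $|s_1|+|s_2|=1$, so $s\le1/2$. Jensen's inequality and Lemma 7 give
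$$
p\le s+p(1-2s)\le\sum_jp_j|s_j|\le r<\sqrt{s^2+\sigma^2}.
$$
It follows that $s^2>3p^2/4$ and $2sp(1-2s)<\sigma^2\le p^2/4$. Hence $1-2s<p/(8s)<1/5$, and $r\ge s>2/5$. Since $\rho_j>r$,
$$
RR''\le2\alpha(\sigma/r)^3\le\frac4\pi\Big(\frac{5p}4\Big)^3<p .
$$
The $g_j$ have opposite signs and $\alpha|g_j|\le1$. Thus $|R'|\le1-p$ and $1-(R')^2\ge p$, so $\Lambda''>0$.

**(b)** Take $p_1=p$ and $\sigma=p/a$, with $a>0$ fixed. Let $\psi_1(t)=\alpha(1+t\arctan t)$. As $p\to0$,
$$
R(\sigma t)/\sigma=(1-p)\psi_1(t)+p\,\psi_1(1/\sigma-t)\longrightarrow\psi_1(t)+a
$$
in $C^2$ on compact intervals. Up to an additive constant, $\sigma^{-2}\Lambda(\sigma t)$ therefore converges in the same sense to $t^2-2at-(\psi_1(t)+a)^2$.

For $a=0$, this function has a critical point at $0$ with second derivative $2(1-8/\pi^2)>0$. The nondegenerate minimum persists for a fixed small $a$, and then for all small $p$. Set $A=1/a$.

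By Theorem 3, $L$ has a strict local minimizer with both regressors within $O(p)$ of $v_2$. The first component alone contributes $p(1-o(1))$ to its loss. On the other hand, $L(v_1,v_2)\le\sigma^2=A^2p^2$. ∎

## C Convergence of alternating minimization

A Gaussian variable is unlikely to be near zero, so $P_i\ge P_0$ implies $cI\preceq\Sigma_i\preceq I$. It follows that $|T_i|+\ell_i\le C$, whatever the size of $w$. We also have $T_i\in S$.

### C.1 Proof of Lemma 9

Condition on $\mathcal D$, fix $i$ and drop this index. The cell has $N$ samples, response vector $\mathbf y$ and design $[X,X']$. The matrix $X'\in\mathbb R^{N\times(d-3)}$ is standard Gaussian, independently for the two cells.

Let the columns of $Q$ be an orthonormal basis of the orthogonal complement of the column space of $X$. Put $H=Q^\top X'$, and let $\dagger$ denote the pseudoinverse. Eliminating the $S$-coordinates from the least-squares problem gives
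$$
\theta=X^\dagger\mathbf y,\qquad\gamma=H^\dagger Q^\top\mathbf y,\qquad\zeta=-X^\dagger X'\gamma .
$$
Since $X^\dagger Q=0$, the Gaussian matrices $X^\dagger X'$ and $H$ are independent. This gives the conditional law of $\zeta$. By rotation invariance, $\gamma$ is isotropic in $S^\perp$.

We use the following fact (Muirhead, 1982, Theorem 3.2.12). If $H$ is a standard Gaussian $M\times k$ matrix with $M\ge k$, and $a$ is an independent unit vector, then $1/(a^\top(H^\top H)^{-1}a)\sim\chi^2_{M-k+1}$.

Let $\mathbf g$ be an independent standard Gaussian vector. Given $H$, we have $H^\dagger\mathbf g\sim\mathcal N(0,(H^\top H)^{-1})$, so $|H^\dagger\mathbf g|^2$ has the law of $\chi^2_{d-3}/\chi^2_{N-d+1}$. Dividing by $|\mathbf g|^2$ and using the left rotation invariance of $H$, we find
$$
|\gamma|^2\overset{\rm law}=|Q^\top\mathbf y|^2\,\frac{\chi^2_{d-3}}{\chi^2_{N-d+1}\,\chi^2_{N-3}} .\tag{15}
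$$
The three chi-square variables need not be independent.

The quantities $N/n$, $X^\top X/n$, $X^\top\mathbf y/n$ and $|\mathbf y|^2/n$ are averages of $n$ independent terms of bounded variance. Near their means, $\theta$ and $|Q^\top\mathbf y|^2/n$ are Lipschitz functions of them, with values $T_i$ and $\ell_i$ at the means. In that region $N-d\ge cn$, so each chi-square variable in (15) has relative variance $O(1/d)$.

Given bounded $|\gamma_1|,|\gamma_2|$ and $X^\top X\succeq cnI$, the second moments of $\zeta$ and $\langle\gamma_1,\gamma_2\rangle$ are $O(1/d)$. Chebyshev's inequality and a union bound now give (5). ∎

### C.2 Proof of Lemma 10

Fix the cells of $w$. For every pair $w'$,
$$
\sum_i\mathbb E\big[(y-\langle w_i',x\rangle)^2\mathbf 1_{\mathcal C_i}\big]=\ell_1+\ell_2+\sum_i(w_i'-T_i)^\top\Sigma_i(w_i'-T_i).\tag{16}
$$
The left side is at least $L(w')$, with equality at $w'=w$. Hence $L(T(w))\le\ell_1+\ell_2$, and $\nabla_{w_i}L=2\Sigma_i(w_i-T_i)$ on $\Omega$. Since $\Sigma_i\preceq I$,
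$$
L(T(w))\le L(w)-\tfrac14|\nabla L(w)|^2\qquad(w\in\Omega).\tag{17}
$$

**(b)** Fix any $\varepsilon>0$. The set $\mathcal K$ is bounded, so the Cauchy–Schwarz inequality gives
$$
\bar L\le\mathbb E(y-\langle w_1,x\rangle)^2\le L(w)+C\sqrt{P_2}.
$$
Thus $P_2\ge c$, and likewise $P_1\ge c$. Lemma 9 therefore applies on $\mathcal K$, with this $c$ in place of $P_0$. On bounded sets $L$ is Lipschitz with a constant independent of $d$, so (17) implies (6).

**(a)** Consider the cells of $w^0$, and take $\varepsilon<\min\{\bar L/4,\ \bar L-L_s\}$. If $\ell_1+\ell_2\le\bar L-2\varepsilon$, a good step gives $w^1\in\mathcal K$ for small $\kappa$.

Otherwise, (16) with $w'=(\bar v,\bar v)$ gives $|T_i-\bar v|\le C\sqrt\varepsilon$, where $C$ does not depend on $\varepsilon$. For $\kappa\le\varepsilon$, the midpoint $m$ of $w^1$ is then within $C\sqrt\varepsilon$ of $\bar v$. Since $G(\bar v)<\bar L$, we can fix $\varepsilon$ so small that $G(m)\le\bar L-\varepsilon$.

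Moreover $|\gamma_1-\gamma_2|^2=q_1+q_2+o(1)\ge c\kappa$, so $w_1^1\ne w_2^1$. Rescale the split of $w^1$ to $r=\alpha\bar\rho$. The cells do not change, and by (3) and (7) the new loss is at most $G(m)$. ∎

### C.3 Proof of Lemma 11

**The state map.** Define $\Phi_\kappa(z(w))=z(T(w))+(0,0,q_1,q_2,0)$. Near $z_s$, both cell probabilities are close to $1/2$, and Lemma 9 gives
$$
\mathbb P\big(|z(w^+)-\Phi_\kappa(z(w))|>B/\sqrt d\big)\le C/B^2\qquad(1\le B\le d^{1/4}).\tag{18}
$$

We check that $\Phi_\kappa$ extends smoothly to a full neighborhood of $z_s$ in $\mathbb R^5$. Choose an orthonormal basis $e,e_2,e_3$ of $S$ such that
$$
\delta=\delta_1e+\delta_2e_2,\quad\delta_2>0,\qquad m=m_1e+m_2e_2+m_3e_3 .
$$
In these coordinates, $w$ is close to the saddle $w_s=(m_s+r_se_2,\ m_s-r_se_2)$ when $z(w)$ is close to $z_s$. The numbers $\delta_1,\delta_2,m_1,m_2,m_3^2$ are analytic functions of $z$.

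Near $w_s$, and given $J$, the Gaussian pair $(\langle\delta,x\rangle,\ y-\langle m,x\rangle)$ is nondegenerate. The cells are unions of quadrants for this pair, so $z(T(w))$, $P_i$ and $\ell_i$ are analytic in $w$. They are even in $m_3$, hence analytic in $m_3^2$. Thus $\Phi_\kappa(z)$ extends analytically in $(z,\kappa)$ near $(z_s,0)$.

**An expanding direction.** Restrict $w$ to the plane spanned by $e,e_2$. With $\Sigma=\operatorname{diag}(\Sigma_1,\Sigma_2)$, we have $DT(w_s)=I-\frac12\Sigma^{-1}\nabla^2L(w_s)$. By Lemma 6 and $\Sigma\succ0$, this matrix has an eigenvector $w^u$ with eigenvalue $\lambda>1$.

The vector $z^u=Dz(w_s)w^u$ is nonzero, because $\delta_1,\delta_2,m_1,m_2$ are smooth functions of $z$. By the chain rule, it is an eigenvector of $\mathsf A=D\Phi_0(z_s)$ with eigenvalue $\lambda$.

Choose $\mu\in(1,\lambda)$ different from the modulus of every eigenvalue of $\mathsf A$. Split $\mathbb R^5=E_+\oplus E_-$ according to whether this modulus exceeds $\mu$. There are $\vartheta>0$ and norms on $E_\pm$ such that
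$$
\|\mathsf Ah_+\|\ge(\mu+\vartheta)\|h_+\|,\qquad\|\mathsf Ah_-\|\le(\mu-\vartheta)\|h_-\| .
$$
Put $\|h\|=\|h_+\|+\|h_-\|$ and $\Gamma(h)=\|h_+\|-\|h_-\|$, and normalize $w^u$ so that $\|z^u\|=1$. The function $\Gamma$ is 1-Lipschitz and $\Gamma(z^u)=1$.

Choose a closed ball $U$ about $z_s$, of diameter at most one, on which $\|D\Phi_\kappa-\mathsf A\|\le\vartheta$ for all small $\kappa$. Then
$$
\Gamma(\Phi_\kappa(z')-\Phi_\kappa(z))\ge\mu\,\Gamma(z'-z)\qquad(z,z'\in U).\tag{19}
$$

**The lingering set is thin.** Let $k_0=\lceil\log_\mu d\rceil$. Call $z$ *sticky* if there is a sequence $z_0=z,z_1,\dots,z_{k_0}$ in $U$ with
$$
\|z_k-\Phi_\kappa(z_{k-1})\|\le B_0k/\sqrt d\qquad(1\le k\le k_0).
$$
By (18) and the summability of $k^{-2}$, we can fix $B_0$ so that, from any state that is not sticky, AM leaves $U$ within $k_0$ steps with probability at least $1/2$.

If $z$ and $z'$ are both sticky, iterating (19) along their sequences gives
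$$
1\ge\Gamma(z_{k_0}'-z_{k_0})\ge\mu^{k_0}\Big(\Gamma(z'-z)-\frac{2B_0}{\sqrt d}\sum_{k\ge1}k\mu^{-k}\Big).
$$
Hence $\Gamma(z'-z)\le B_1/\sqrt d$ for a constant $B_1$.

**One step can miss the lingering set.** On a fixed neighborhood of $w_s$ in $S^2\cong\mathbb R^6$, we have $\|Dz(\cdot)w^u-z^u\|\le1/2$. For $w'$ near $w_s$ and small $\epsilon>0$, it follows that
$$
\Gamma\big(z(w'+\epsilon w^u)-z(w')\big)\ge\epsilon/2 .\tag{20}
$$

By symmetry, $\ell_1=\ell_2=L_s/2>0$ at $w_s$. Take $U'$ small, start from a state in $U'$, and condition on $(\mathcal D,\gamma_1,\gamma_2)$. By Lemma 9, with probability $1-o(1)$, the pair $\theta$ lies well inside the region where (20) holds, and all eigenvalues of the covariance of $\zeta$ are of order $\kappa^2/d$.

Since $\gamma_i\perp S$, the next state equals $z(\theta+\zeta)$ plus a vector that does not depend on $\zeta$. Let $|\zeta|\le d^{-1/2}$. By (20), the values $\zeta$ and $\zeta+3B_1d^{-1/2}w^u$ cannot both produce sticky states.

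The values that produce nonsticky states therefore occupy volume at least $cd^{-3}$ in a ball of radius $Cd^{-1/2}$ about the origin. On that ball, the density of $\zeta$ is at least $d^3$ times a positive constant depending on $\kappa$. So the next state is nonsticky with probability bounded below independently of $d$, and the lemma follows. ∎

### C.4 Proof of Lemma 12

By Theorem 4 and compactness, $\{L\le\min L+\Delta_0\}$ lies in an arbitrarily small neighborhood of the two minimizers when $\Delta_0$ is small.

**The case $\sigma>0$.** Let $E=L-\min L$. The Hessian at the minimizers is positive definite. Near them, both $E$ and $|\nabla L|^2$ are therefore comparable to the squared distance to the nearest minimizer. In particular, $\sqrt E$ is Lipschitz there. By (17), every good step satisfies
$$
\sqrt{E(w^+)}\le(1-c)\sqrt{E(w)}+C\sqrt\kappa .
$$
For small $\kappa$, this keeps the iterates in the neighborhood and gives $E\le C\kappa$ after $C\log d$ steps.

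**The case $\sigma=0$.** After relabeling, suppose that $\max_i|w_i-v_i|\le\epsilon$. Every misassigned sample satisfies
$$
|\langle e,x\rangle|\le|\langle w_1-v_1,x\rangle|+|\langle w_2-v_2,x\rangle|\le2\epsilon|x_S|,
$$
where $x_S$ is the projection of $x$ onto $S$. Let $\mathcal M$ be the event $|\langle e,x\rangle|\le2\epsilon|x_S|$. Since $\dim S=3$, the ratio $\langle e,x\rangle/|x_S|$ is uniform on $[-1,1]$ and independent of $|x_S|$. Thus $\mathbb P(\mathcal M)=2\epsilon$. The batch average $V$ of $\langle e,x\rangle^2\mathbf 1_{\mathcal M}$ satisfies
$$
\mathbb EV\le C\epsilon^3,\qquad\operatorname{Var}V\le C\epsilon^5/n .
$$

In cell $i$, the residual of $v_i$ vanishes on correctly assigned samples and equals $\pm\langle e,x\rangle$ on the others. In the notation of Appendix C.1, this gives $|Q^\top\mathbf y|^2\le|\mathbf y-Xv_i|^2\le nV$.

With probability $1-O(1/d)$, we have $X^\top X\succeq cnI$, the ratio in (15) is at most $C/n$, and $|\zeta_i|\le|\gamma_i|$. On this event $|w_i^+-v_i|^2\le CV$. If $\epsilon$ is below a small constant, Chebyshev's inequality for $V$ then gives $\max_i|w_i^+-v_i|\le\epsilon/2$ with probability $1-O(1/d)$.

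After $\lceil2\log_2n\rceil$ such steps, $\epsilon\le n^{-2}$. With probability $1-O(1/d)$, the next batch has no misassigned sample and both designs have full rank. Least squares then returns $(v_1,v_2)$ exactly. The same holds at each later step. ∎

### C.5 Proof of Theorem 8

By Lemma 10(a), we may assume that the iteration starts in $\mathcal K$. Let $L_*=\min L<L_s$ and $\mathcal N=\{L\le L_*+\Delta_0\}$. By Theorem 4(a), the stationary points in $\mathcal K$ are the two minimizers and the mirror saddles. Compactness allows the following choices, in this order.

1. With $U$ from Lemma 11, choose $\Delta>0$ such that $L_s+\Delta\le\bar L-\varepsilon$, and $\frac14|\nabla L|^2\ge3\Delta$ whenever $z(w)\notin U$ and $|L(w)-L_s|\le\Delta$.
2. Shrink $U'$ so that $|L-L_s|\le\Delta/2$ on it.
3. Choose $\eta\in(0,\Delta/2]$ such that $\frac14|\nabla L|^2\ge2\eta$ whenever $w\in\mathcal K\setminus\mathcal N$ and $z(w)\notin U'$.
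4. Choose $\kappa_0$ so that Lemmas 9–12 apply and the error term in (6) is at most $\eta$.

Follow the iteration until it enters $\mathcal N$ or takes a step that is not good. By (6), a step from outside $U'$ lowers the loss by at least $\eta$, and a step from $U'$ ends with loss at most $L_s+\Delta$. The iterates therefore stay in $\mathcal K$, and they reach $U'$ or $\mathcal N$ within $\lceil\bar L/\eta\rceil$ steps.

From $U'$, Lemma 11 gives an exit from $U$ within $C\log d$ steps, with probability at least $c_\kappa$. At the exit, $L\le L_s+\Delta$. By the first choice and (6), we have $L\le L_s-\Delta$ at that time or one step later. The iterates can then never return to $U'$, so they reach $\mathcal N$ within $\lceil\bar L/\eta\rceil$ further steps.

Thus, from any point of $\mathcal K$, a block of $C\log d$ steps reaches $\mathcal N$ or contains a step that is not good, with probability at least $c_\kappa$. Take $M$ blocks, where $(1-c_\kappa)^M\le\beta/2$. The probability that some step in these blocks is not good is $O(M\log d/\sqrt d)$. By the Markov property, $\mathcal N$ is reached within $CM\log d$ steps with probability at least $1-\beta/2-o(1)$. Applying Lemma 12 from the hitting time completes the proof. ∎
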